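# Privacy via Sketching Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a trusted curator holds the records of $n$ users, and that a third party wants an answer about every pair of users (their distance, say) or about every group of $k$. The curator could publish one independently randomized sketch per user, or it could run an arbitrary differentially private algorithm on the whole dataset. We ask if the second option is better, and show that in a large population it is not, whatever the question. If records take $N$ values, every $(\epsilon,\delta)$-private curator can be replaced by non-interactive local sketches with the same $\epsilon$ and $\delta$. Each of its worst-case accuracy guarantees degrades by only $O(k(1+1/\epsilon)\sqrt{N\log N/n})$. The required population is optimal in $N$ up to the logarithm. When the population is only polynomial in the bit length of records and answers, we obtain a similar replacement for the average group, at about twice the privacy parameter. The curator's only remaining role is then to choose the sketching map. As an application, we show that no curator serving arbitrarily many users can improve the variance curve of the noisy Johnson-Lindenstrauss estimator by a factor of more than about two.

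## 1 Introduction

Many data mining tasks concern particular users. Clustering and nearest neighbor search need a distance for every pair, and audience analysis needs a statistic for whichever cohort the analyst later selects. A data collector who supports such tasks must in effect publish a table with one entry per small group of users, and the table as a whole must be private.

Kenthapadi, Korolova, Mironov and Mishra [1] showed how to do this for Euclidean distance. They publish a random matrix and, for each user, a noisy projection of that user's vector. Although their collector sees all the data, each sketch depends on one user alone. They compared this method with one that does use the collector's global view, namely adding noise to the distance matrix, and found that sketches win when there are many users. They left other data mining primitives to future work.

We ask the following question: is there any primitive for which a trusted curator, serving a large population, does better than sketches? One might expect many. Sketches are non-interactive protocols in the local model of privacy, and for computing a single answer this model is exponentially weaker than the central model, and even than the interactive local model [2]. Existing lower bounds do not settle the matter. Reconstruction attacks [3, 4] apply to curators, but they treat specific families of queries and lose constant factors. Bounds for distributed protocols [5, 6] assume from the start that nobody sees all the data.

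**Contributions:** We give one transformation that turns any curator into a sketching scheme. The curator is run in public on a synthetic population, and each real user privately points to a synthetic *stand-in*. The answer for a group of users is the curator's answer for their stand-ins. Privacy is preserved exactly (Theorem 1). Accuracy is preserved on every input once $n\gg k^2(1+1/\epsilon)^2N\log N$ (Theorem 2). Thus, for every bounded loss, the optimal central error converges to the optimal non-interactive local error. This characterizes the local model without reference to trust: *it computes exactly what a curator can compute for all cohorts at once.* The statement can fail for $n\le N/10$, already for pairs (Theorem 3).

For records of $d$ bits, $N$ is exponential in $d$, so we also treat populations of polynomial size. If the distribution of records is known, sketches again match the curator, on average and at twice the privacy parameter (Theorem 4). On an arbitrary dataset, they do so after the curator announces which sketching map to use. The announcement is short and has a small privacy cost of its own (Theorem 5).

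Finally, we return to distances. We bound the entire variance curve of any unbiased curator, and find that the estimator of [1] is within a factor of about two of the bound for every projected dimension (Theorem 6). It was suggested in [1] to cover all distance scales by dividing the privacy budget among logarithmically many projections. We show that a logarithmic loss is unavoidable.

## 2 Preliminaries

We define the two kinds of release, then utility and privacy, and then recall a tool from information theory. Entropies are in nats, and TV denotes total variation distance.

### 2.1 Users, curators and sketches

Each user has a record in a set $\mathcal X$ of size $N\ge2$. A dataset is an element $X\in\mathcal X^n$. A *tuple* $T$ is an ordered list of $k$ distinct users, and $X_T\in\mathcal X^k$ is the list of their records.

A *curator* is a randomized algorithm $M$ that maps $X$ to a table $Z=(Z_T)_T$, with one answer $Z_T\in\mathcal Z$ per tuple. The table may be implicit in any data structure. We write sums as though $\mathcal Z$ were countable. For real answers they are integrals.

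A *sketching scheme* $\Pi$ has three parts:

1. a public random parameter $P$, independent of the data;
2. a randomizer $W_P(\cdot\mid x)$, from which each user with record $x$ independently draws a sketch $S$;
3. a decoder, possibly randomized, that maps $P$ and $k$ sketches to an answer.

For $x\in\mathcal X^k$, let $\Pi(x)$ be the law of the decoded answer. In [1], $P$ is the projection matrix and $k=2$.

### 2.2 Utility measure

We compare a scheme with a curator under all loss functions at once.

**Definition 1** (Gap). *For $x\in\mathcal X^k$, let $\mathcal K(x)$ be the convex hull of the laws of $M(X)_T$, over all $X$ and $T$ with $X_T=x$. Define*
$$\operatorname{gap}_\Pi(x)=\min_{Q\in\mathcal K(x)}\operatorname{TV}(\Pi(x),Q).$$

Let $L:\mathcal X^k\times\mathcal Z\to[0,1]$ be any loss. If the curator guarantees $\mathrm E\,L(X_T,Z_T)\le a(X_T)$ for all $X$ and $T$, then the scheme has expected loss at most $a(x)+\operatorname{gap}_\Pi(x)$ on $x$. The guarantee may depend on the input, as it does for distances. Joint guarantees on all pairs among $k$ users are covered by treating their subtable as one answer.

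### 2.3 Privacy definition

Fix any symmetric relation $\sim$ on $\mathcal X$. Two datasets are *neighbors* if they differ in one user, whose two records are related by $\sim$. Relating all pairs gives the usual record-level privacy. Relating bit vectors that differ in one position gives the attribute-level privacy of [1].

**Definition 2** ([7, 8]). *A curator is $(\epsilon,\delta)$-private if $\Pr[M(X)\in E]\le e^\epsilon\Pr[M(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. A scheme is $(\epsilon,\delta)$-private if the same inequality holds between the laws of $(P,S)$ on any records $x\sim x'$.*

For two laws $A,A'$, the condition is equivalent to $\sum_\omega(A(\omega)-e^\epsilon A'(\omega))_+\le\delta$. A private scheme gives a private curator for every $n$, since the other users' sketches are generated from $P$ and their own records. Our subject is the converse.

### 2.4 Correlation rounding

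The conditional total correlation is
$$\operatorname{TC}(Y_1,\dots,Y_k\mid P)=\sum_iH(Y_i\mid P)-H(Y_1,\dots,Y_k\mid P).$$
It is the expected Kullback-Leibler divergence between the conditional joint law and the product of its marginals. By Pinsker's inequality, the expected TV distance between them is at most $\sqrt{\operatorname{TC}/2}$. The following is the pinning lemma of Montanari [9] and Raghavendra and Tan [10], in exchangeable form.

**Lemma 1.** *Let $\xi>0$. Let $Y_1,Y_2,\dots$ be at least $k^2B/\xi+k$ discrete variables, exchangeable given $P$, with $H(Y_1)\le B$. Then for some $t\le k^2B/\xi$,*
$$\operatorname{TC}(Y_{t+1},\dots,Y_{t+k}\mid P,Y_{\le t})\le\xi.$$

*Proof.* The function $h(t)=H(Y_{t+1}\mid P,Y_{\le t})$ is nonincreasing and lies in $[0,B]$. The total correlation equals $\sum_{i=0}^{k-1}(h(t)-h(t+i))$, which is at most $k(h(t)-h(t+k-1))$. If it exceeded $\xi$ for each $t=0,k,\dots,k\lfloor kB/\xi\rfloor$, then $h$ would fall by more than $B$. □

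## 3 Construction and Usage of Stand-in Sketches

We first describe the scheme and then prove its guarantees.

### 3.1 Algorithms for sketching users and recovering answers

Imagine running the curator on random records and publishing its table. A real user would like to point to a synthetic user with the same record. That pointer would reveal the record if the synthetic records were public, so we discard them. The user instead chooses a stand-in with probability proportional to the *posterior* probability that it has the right record. This choice is private because the curator is.

There are two obstacles. First, the table may correlate the synthetic records, whereas real users choose independently. We remove the correlations by planting copies of every record and disclosing a random number of them. Second, the posterior weights do not sum to exactly one, and normalizing them could double $\epsilon$. We place the slack on a failure symbol $\bot$.

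---
**Algorithm 1** STANDIN

**Input:** Curator $M$ for $n$ users; parameter $\lambda>1$.
**Output:** Public parameter $P$; randomizer $W_P$ with values in $[n]\cup\{\bot\}$.

1. Let $m=\lfloor n/(2N)\rfloor$ and $n_0=n-mN\ge n/2$.
2. Choose distinct users $J_{y,s}\in[n]$, for $y\in\mathcal X$ and $s\in[m]$, uniformly at random. Give user $J_{y,s}$ the record $y$.
3. Give the other $n_0$ users, called *free*, independent uniform records. Let $F_y$ be the set of free users with record $y$, and let $X$ be the whole synthetic dataset.
4. Draw $Z\sim M(X)$, and draw $t$ uniformly from $\{0,\dots,\lfloor m/2\rfloor\}$.
5. Publish $P=(t,Z,J_{\le t})$, where $J_{\le t}=(J_{y,s})_{y\in\mathcal X,\,s\le t}$.
6. With probabilities taken over steps 2–4, set
$$w_P(u\mid y)=\frac N{n_0}\Pr[u\in F_y\mid P],\qquad \tau=\max_y\Big|\sum_uw_P(u\mid y)-1\Big|,\qquad \alpha=\frac1{1+\lambda\tau}.$$
7. Set $W_P(u\mid y)=\alpha\,w_P(u\mid y)$ for $u\in[n]$, and put the remaining probability on $\bot$.

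---
**Algorithm 2** RECOVERANSWER

**Input:** $P$; sketches $S=(S_1,\dots,S_k)$.
**Output:** $Z_S$ if the $S_i$ are distinct elements of $[n]$, and a fixed default answer otherwise.

---

Both $\tau$ and $\alpha$ are functions of $P$ alone. The randomizer is well defined, because
$$W_P(\bot\mid y)=\alpha\Big(1+\lambda\tau-\sum_uw_P(u\mid y)\Big)\in\big[\alpha\tau(\lambda-1),\ \alpha\tau(\lambda+1)\big].\tag{1}$$
A sketch has $\lceil\log_2(n+1)\rceil$ bits, and the scheme serves any number of real users.

### 3.2 Formal privacy and utility guarantees

#### 3.2.1 Privacy guarantees

**Theorem 1.** *Let $M$ be $(\epsilon,\delta)$-private with $\epsilon>0$, and let $\lambda=(e^\epsilon+1)/(e^\epsilon-1)$. Then the scheme of Algorithm 1 is $(\epsilon,\delta)$-private.*

*Proof.* Since $\Pr[u\in F_y]=n_0/(nN)$, Bayes' rule gives
$$A_y(p,u):=\Pr[P=p]\,w_p(u\mid y)=\frac1n\Pr[P=p\mid u\in F_y].\tag{2}$$
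So $A_y$ is the probability distribution generated as follows. Choose $u$ uniformly. Draw $t$, the planted users and the other records, conditioned on $u$ being free. Set $X_u=y$ and run $M$.

None of the choices made before setting $X_u$ depends on $y$. If we use the same choices for $y\sim y'$, then $M$ is run on neighboring datasets. Hence $\sum_{p,u}(A_y(p,u)-e^\epsilon A_{y'}(p,u))_+\le\delta$.

On record $y$, the scheme outputs $(p,u)$ with probability $\alpha(p)A_y(p,u)$. As $\alpha\le1$, these outputs contribute at most $\delta$ to the corresponding sum for the scheme. The outputs $(p,\bot)$ contribute nothing, by (1) and $(\lambda+1)/(\lambda-1)=e^\epsilon$. □

#### 3.2.2 Utility guarantees

Write $\beta=\sqrt{N\ln(2N)/n}$. We first bound the fluctuations $D_y=N|F_y|/n_0-1$.

**Lemma 2.** *If $\beta\le1$, then $\mathrm E|D_y|\le2\beta$ for every $y$, and $\mathrm E\,\tau\le3\beta$.*

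*Proof.* The count $|F_y|$ is binomial with mean $v=n_0/N$. Therefore $\mathrm E|D_y|\le v^{-1/2}\le2\beta$. The maximal form of Bernstein's inequality [11, Chapter 2], applied to the $2N$ variables $\pm(|F_y|-v)$, gives
$$\mathrm E\max_y\big||F_y|-v\big|\le\sqrt{2v\ln(2N)}+\tfrac13\ln(2N).$$
Since $\tau=\max_y|\mathrm E[D_y\mid P]|$, we get $\mathrm E\,\tau\le\mathrm E\max_y|D_y|\le2\beta+\frac23\beta^2\le3\beta$. □

**Theorem 2.** *For every curator $M$ and every $x\in\mathcal X^k$, the scheme $\Pi$ of Algorithms 1 and 2 satisfies $\operatorname{gap}_\Pi(x)\le3k(1+\lambda)\beta$. With $\lambda$ as in Theorem 1,*
$$\operatorname{gap}_\Pi(x)\le6k\Big(1+\frac1\epsilon\Big)\sqrt{\frac{N\ln(2N)}n}.$$

*Proof.* We may assume $k\beta\le1/6$, as otherwise the bound exceeds one. Then $m\ge2k$, so $t+k\le m$. Define the tuple $T$ by $T_i=J_{x_i,t+i}$. We have $X_T=x$, and given $(X,T)$ the table has law $M(X)$. So the law of $Z_T$ lies in $\mathcal K(x)$. It suffices to bound the TV distance between $(P,T)$ and $(P,S)$, where $S$ consists of the sketches of $x_1,\dots,x_k$.

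All consistent pairs $(X,J)$ are equally likely, and $Z$ depends on them only through $X$. This gives the following symmetry.

> (∗) Given $X$ and $Z$, each list $(J_{y,1},\dots,J_{y,m})$ is a uniform sample without replacement from the $m+|F_y|$ users with record $y$. The lists are independent.

In particular, given $P$, all the undisclosed $J_{y,s}$ have the same law, which we call $q_P(\cdot\mid y)$.

**Claim 1.** $\operatorname{TC}(T_1,\dots,T_k\mid P)\le2k^2\beta^2$.

For $0\le s<m$, let $h_y(s)=H(J_{y,m}\mid Z,J_{\le s})$. This is nonincreasing in $s$, and $h_y(0)\le\ln n$. Conditioning also on $X$, and using (∗) and Jensen's inequality,
$$h_y(m-1)\ge\mathrm E\ln(1+|F_y|)\ge-\ln\mathrm E\frac1{1+|F_y|}\ge\ln\frac{n_0+1}N\ge\ln\frac n{2N}.$$
Here we used the binomial identity $\mathrm E\frac1{1+|F_y|}=\frac N{n_0+1}\big(1-(1-\frac1N)^{n_0+1}\big)$. So $h_y$ decreases by at most $\ln(2N)$ in total.

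Fix $t$. By (∗), $H(T_i\mid Z,J_{\le t})=h_{x_i}(t)$. Since $T_{<i}$ is part of $J_{\le t+i-1}$, we also have $H(T_i\mid Z,J_{\le t},T_{<i})\ge h_{x_i}(t+i-1)$. The total correlation for this $t$ is thus at most
$$\sum_{i=1}^k\big(h_{x_i}(t)-h_{x_i}(t+i-1)\big).$$
Summed over $t$, the $i$th term telescopes to at most $(i-1)\ln(2N)$. There are $\lfloor m/2\rfloor+1\ge n/(4N)$ values of $t$. The average is therefore at most $\binom k2\cdot4\beta^2\le2k^2\beta^2$.

**Claim 2.** $\mathrm E\operatorname{TV}\big(q_P(\cdot\mid y),W_P(\cdot\mid y)\big)\le(2+3\lambda)\beta$ for every $y$.

The number $|F_y|$ is determined by $X$, and (∗) gives
$$\Pr[u\in F_y\mid X,P]=|F_y|\Pr[J_{y,m}=u\mid X,P].$$
Consequently
$$w_P(u\mid y)-q_P(u\mid y)=\mathrm E\big[D_y\,\mathbf 1\{J_{y,m}=u\}\mid P\big],$$
and so $\mathrm E\sum_u|w_P-q_P|\le\mathrm E|D_y|$. Moreover,
$$\operatorname{TV}(q_P,W_P)=\sum_u(q_P-\alpha w_P)_+\le(1-\alpha)+\sum_u|q_P-w_P|,$$
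and $1-\alpha\le\lambda\tau$. Lemma 2 proves the claim.

By Claim 1, the law of $T$ given $P$ is at expected distance at most $k\beta$ from $\prod_iq_P(\cdot\mid x_i)$. By Claim 2, this product is at expected distance at most $k(2+3\lambda)\beta$ from the law of $S$ given $P$. The sum is $3k(1+\lambda)\beta$. For the second bound, note that the $\lambda$ of Theorem 1 is at most $1+2/\epsilon$. □

**Corollary 1.** *Fix $\epsilon>0$, $\delta\ge0$ and a loss $L$ with values in $[0,1]$. Let $\mathrm{cen}_n$ be the infimum of $\max_{X,T}\mathrm E\,L(X_T,Z_T)$ over $(\epsilon,\delta)$-private curators for $n$ users. Let $\mathrm{loc}$ be the infimum of the worst-case expected loss over $(\epsilon,\delta)$-private sketching schemes. Then*
$$\mathrm{cen}_n\le\mathrm{loc}\le\mathrm{cen}_n+6k(1+1/\epsilon)\beta.$$
*In particular, $\mathrm{cen}_n\to\mathrm{loc}$ as $n\to\infty$.*

#### 3.2.3 Optimal number of users

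For fixed $k$ and $\epsilon$, the curator's advantage vanishes when $n\gg N\log N$. It can persist until $n$ is of order $N$.

**Theorem 3.** *Consider record-level privacy with $k=2$, $0<\epsilon\le1$ and $2\le n\le N/10$. There is an $(\epsilon,0)$-private curator against which every $(\epsilon,0)$-private scheme has $\mathrm E\operatorname{gap}_\Pi(x)\ge\epsilon/60$ for uniform $x\in\mathcal X^2$.*

*Proof.* The curator marks each $y\in\mathcal X$ with $+1$ if it occurs in the dataset and with $-1$ otherwise. It flips each mark independently with probability $1/(1+e^{\epsilon/2})$, and gives the resulting function $h:\mathcal X\to\{\pm1\}$ as its answer for every pair. One record affects at most two marks, so this is $(\epsilon,0)$-private. Consider the payoff
$$g(x,h)=\frac{h(x_1)+h(x_2)}2-\frac1N\sum_yh(y)\in[-2,2].$$
Under every law in $\mathcal K(x)$, its mean is at least $2(1-n/N)\tanh(\epsilon/4)\ge0.44\epsilon$.

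Now run a private scheme on uniform $x$. Let $f_i$ be the posterior density of $x_i$ given $(P,S_i)$, with densities and norms taken under the uniform measure. It has mean one and values in an interval $[a,ae^\epsilon]$. Hence
$$\|f_i-1\|_2^2\le(1-a)(ae^\epsilon-1)\le\sinh^2(\epsilon/2).$$
Given $P$, the pairs $(x_1,S_1)$ and $(x_2,S_2)$ are independent, so $f_1-1$ and $f_2-1$ are independent with expectation zero. For any decoder,
$$\mathrm E\,g\le\mathrm E\Big\|\frac{f_1+f_2}2-1\Big\|_2\le\frac{\sinh(\epsilon/2)}{\sqrt2}\le0.37\epsilon.$$
The two mean payoffs differ by at most $4\,\mathrm E\operatorname{gap}_\Pi(x)$, which gives the result. □

## 4 Smaller Populations

The curator of Theorem 3 gives answers that are $N$ bits long. With short answers, far fewer users suffice for the average tuple. In this section $N\le2^d$ and $|\mathcal Z|\le2^\ell$, where $d,\ell\ge1$ are integers. We let $0<\eta<1$, write $C$ for a sufficiently large absolute constant, and put
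$$n_*=\frac{Ck^8d^3\ell^2}{\eta^{10}},\qquad\delta'=\frac{2(1+e^\epsilon)k}{\eta^2}\,\delta.$$

### 4.1 Records from a known distribution

**Theorem 4.** *Let $M$ be an $(\epsilon,\delta)$-private curator for $n\ge n_*$ users. For every distribution $\mu$ on $\mathcal X$, there is a $(2\epsilon,\delta')$-private scheme $\Pi$ with $\mathrm E_{x\sim\mu^k}\operatorname{gap}_\Pi(x)\le\eta$. Privacy holds for all records, including those outside the support of $\mu$.*

A sketch will consist of the curator's answers about the user together with a few public anchor users. We add anchors until further answers say almost nothing new about the user.

*Proof.* Make $M$ symmetric by permuting the users at random before running it and undoing the permutation afterwards. This preserves privacy and does not enlarge $\mathcal K(x)$. Draw $X\sim\mu^n$ and $Z\sim M(X)$. The law of $(X,Z)$ is then invariant under permutations of the users. Put $\xi=\eta^2/2$.

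A *state* consists of a set $A$ of anchors and a set $\mathcal T$ of templates. A *template* is a list of $k-1$ distinct anchors and one blank, and $T(u)$ is the template $T$ with $u$ in the blank. A state defines the following random variables.

- $P$ consists of $X_A$ and all answers $Z_{T(v)}$, where $T\in\mathcal T$ and $v$ is an anchor not in $T$.
- For $u\notin A$, let $S_u=(Z_{T(u)})_{T\in\mathcal T}$ and $Y_u=(X_u,S_u)$.

The potential $\Phi=H(X_u\mid P,S_u)$ is the same for all $u\notin A$. It lies in $[0,d]$ and cannot increase when the state grows.

**Choosing the state.** Start from the empty state and repeat the following round. All choices depend only on the law of $(X,Z)$, so the $Y_u$ remain exchangeable given $P$.

(a) Making $v$ an anchor appends exactly $Y_v$ to $P$. By Lemma 1, we can add at most $k^2(d+\ell|\mathcal T|)/\xi$ anchors so that every tuple $U$ of non-anchors satisfies
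$$\operatorname{TC}(Y_U\mid P)\le\xi.\tag{3}$$

(b) Tentatively add a list of $k-1$ new anchors, and the $k$ templates obtained by inserting a blank into this list. If $\Phi$ falls by more than $\xi/k$, keep them and begin another round. Otherwise discard them and stop.

There are at most $2kd/\xi$ rounds. Throughout, $|\mathcal T|=O(k^2d/\xi)$ and $|A|=O(k^5d^2\ell/\xi^3)$, which is less than $n/2$.

Fix the final state and a tuple $U=(u_1,\dots,u_k)$ of non-anchors. Besides (3), we have
$$I(X_U;Z_U\mid P,S_U)\le\xi\qquad\text{and}\qquad I(X_U;P)\le\xi.\tag{4}$$

For the first bound, take the members of $U$ other than $u_i$ as the tentative anchors in the last step (b). The enlarged pair $(P,S_{u_i})$ then determines $P$, $S_U$, $Z_U$ and the other records in $U$. Since we stopped,
$$H(X_{u_i}\mid P,S_U,Z_U,X_{u_1},\dots,X_{u_{i-1}})\ge\Phi-\xi/k.$$
Summing over $i$ gives $H(X_U\mid P,S_U,Z_U)\ge k\Phi-\xi$, whereas $H(X_U\mid P,S_U)\le k\Phi$.

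For the second bound, $P$ consists of $X_A$ and at most $|A||\mathcal T|$ answers. Its mutual information with all non-anchor records is therefore at most $\ell|A||\mathcal T|=O(k^7d^3\ell^2/\xi^4)$. These records contain $\lfloor n/(2k)\rfloor$ disjoint, independent tuples. By superadditivity and symmetry, $I(X_U;P)=O(k^8d^3\ell^2/(\xi^4n))$, which is at most $\xi$.

**The scheme.** Publish a sample of $P$. Fix a non-anchor $u$, and let $\Pr_y$ refer to the experiment in which $X_u$ is set to $y$ before $M$ is run. This makes sense for every $y\in\mathcal X$. For $p$ in the support of $P$, define
$$K_p(s\mid y)=\frac{\Pr_y[P=p,S_u=s]}{\Pr[P=p]},\qquad b_p(y)=\sum_sK_p(s\mid y).$$
With $\gamma=\xi/k$, the randomizer is
$$W_p(s\mid y)=\frac{K_p(s\mid y)}{b_p(y)+\gamma},\qquad W_p(\bot\mid y)=\frac\gamma{b_p(y)+\gamma}.$$
The decoder samples from the law of $Z_U$ given $(P,S_U)$. It returns a default answer when this law is undefined.

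**Privacy.** For $y\sim y'$, let $\delta_p=\sum_s(K_p(s\mid y)-e^\epsilon K_p(s\mid y'))_+$, and define $\bar\delta_p$ with $y$ and $y'$ exchanged. The pair $(P,S_u)$ is computed from $Z$ and the other users' records. Hence $\mathrm E\,\delta_P\le\delta$ and $\mathrm E\,\bar\delta_P\le\delta$. Also $b_p(y')+\gamma\le e^\epsilon(b_p(y)+\gamma)+\bar\delta_p$. For any set $E$ of sketches,
$$W_p(E\mid y)\le\frac{e^\epsilon(b_p(y')+\gamma)W_p(E\mid y')+\delta_p}{b_p(y)+\gamma}\le e^{2\epsilon}W_p(E\mid y')+\frac{e^\epsilon\bar\delta_p+\delta_p}\gamma.$$
Averaging over $P$ proves $(2\epsilon,\delta')$-privacy.

**Utility.** When $\Pr[P=p,X_u=y]>0$, we have $b_p(y)=\Pr[P=p\mid X_u=y]/\Pr[P=p]$ and
$$W_p(s\mid y)=\frac{\Pr[S_u=s\mid P=p,X_u=y]}{1+\gamma/b_p(y)}.$$
Compare the law of $(X_U,P,S_U,Z_U)$ with the joint law of the inputs, public parameter, sketches and answer of the scheme on $x\sim\mu^k$. By the chain rule, the Kullback-Leibler divergence of the first from the second is
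$$I(X_U;P)+\big[\operatorname{TC}(Y_U\mid P)-\operatorname{TC}(X_U\mid P)\big]+k\,\mathrm E\ln\Big(1+\frac\gamma{b_P(X_u)}\Big)+I(X_U;Z_U\mid P,S_U).$$
The third term is at most $k\gamma=\xi$, because $\mathrm E[1/b_P(X_u)]\le1$. Each of the others is at most $\xi$ by (3) and (4). So the TV distance is at most $\sqrt{2\xi}=\eta$. The inputs have law $\mu^k$ in both experiments, and the law of $Z_U$ given $X_U=x$ lies in $\mathcal K(x)$. The bound on the gap follows. □

### 4.2 Arbitrary datasets

We now drop the assumption that the distribution is known. A short list of schemes turns out to contain a good one for every dataset.

**Theorem 5.** *Let $0<\epsilon_0\le1$, and let $M$ be an $(\epsilon,\delta)$-private curator for $n\ge n_*/\epsilon_0^2$ users. There are a fixed list of $(2\epsilon,\delta')$-private schemes $\Pi_j$ and an $(\epsilon_0,0)$-private algorithm that selects an index $j$, with the following properties.*

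1. *The index has $O(k^2d^2/\eta^2+\log n)$ bits.*
2. *For every dataset $X$ and a uniformly random tuple $T$, we have $\mathrm E_{j,T}\operatorname{gap}_{\Pi_j}(X_T)\le6\eta$.*
3. *Publishing $j$, the public parameter of $\Pi_j$ and all users' sketches is $(2\epsilon+\epsilon_0,\delta')$-private.*

*Proof.* Let $\mu_X$ be the empirical distribution of $X$, and let $G(\Pi,X)=\mathrm E_{x\sim\mu_X^k}\operatorname{gap}_\Pi(x)$.

Take any nonempty set $\mathcal D$ of datasets. Draw $X$ uniformly from $\mathcal D$, and then draw $Y_1,Y_2,\dots$ independently from $\mu_X$. This sequence is exchangeable. By Lemma 1, some $t\le k^2d/\eta^2$ has
$$\operatorname{TC}(Y_{t+1},\dots,Y_{t+k}\mid Y_{\le t})\le\eta^2.$$
For each possible value $v$ of $Y_{\le t}$, let $\Pi_v$ be the scheme that Theorem 4 gives for the law of $Y_{t+1}$ conditioned on $Y_{\le t}=v$. By Pinsker's inequality,
$$\mathrm E\min_vG(\Pi_v,X)\le\mathrm E\,G(\Pi_{Y_{\le t}},X)=\mathrm E\operatorname{gap}_{\Pi_{Y_{\le t}}}(Y_{t+1},\dots,Y_{t+k})\le2\eta.$$
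By Markov's inequality, at least half of the datasets in $\mathcal D$ have $\min_vG(\Pi_v,X)\le4\eta$. Add all the $\Pi_v$ to the list, remove those datasets from $\mathcal D$, and repeat. Starting from $\mathcal D=\mathcal X^n$, we finish within $nd+1$ repetitions. The list has length $\Lambda\le(nd+1)2^{k^2d^2/\eta^2}$, which proves the first property.

Changing one record changes $G$ by at most $k/n$. Select $j$ with probability proportional to $\exp(-\epsilon_0nG(\Pi_j,X)/(2k))$. This is the exponential mechanism [12]. It is $(\epsilon_0,0)$-private, and its expected score exceeds the minimum by at most $2k\ln\Lambda/(\epsilon_0n)\le\eta$. Sampling the $k$ users without replacement adds at most $k^2/n\le\eta$. This proves the second property. The third follows by composition. □

## 5 Discussion

We describe some consequences of the equivalence and then its limits.

### 5.1 Applications

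**Lower bounds for cohorts:** By Corollary 1, a bounded-loss lower bound for public-coin non-interactive local protocols with $k$ users also binds a curator who must serve every cohort of $k$ users in a large population. Such bounds are known for learning [2] and for arbitrary workloads of linear queries [13]. Some of them concern tasks that interactive local protocols solve easily [2].

**Randomized response:** Every $(\epsilon,0)$-private randomizer of one bit is a post-processing of randomized response (see [6]). So for one-bit records, randomized response matches every $(\epsilon,0)$-private curator on every query, up to a gap of $O(k(1+1/\epsilon)/\sqrt n)$.

**Distances:** Let $\mathcal X=\{0,1\}^d$ with attribute-level privacy, so that squared Euclidean distance is Hamming distance. To compare constants we use Rényi privacy of order two [14]. Call a curator *$\kappa$-private* if $\chi^2(M(X)\,\|\,M(X'))\le\kappa$ for all neighbors. Gaussian noise of variance $\sigma^2$ at sensitivity one gives $\kappa=e^{1/\sigma^2}-1$.

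**Theorem 6.** *Suppose that for every $n$ some $\kappa$-private curator gives, for each pair of users at Hamming distance $r$, an unbiased estimate of $r$ with variance at most $V(r)<\infty$. For real $r$, put $\bar V(r)=r+\mathrm E\,V(D)$, where $D\sim\operatorname{Bin}(d,r/d)$. Then*
$$\int_0^{d/2}\frac{1-2r/d}{\bar V(r)}\,dr\le\frac\kappa2.$$

The proof is in the Appendix. For projected dimension $d'$, the variance computed in [1] is
$$V_{\rm JL}(r)=\frac{2(r+2\sigma^2d')^2}{d'}\ge16\sigma^2r,\qquad\text{so that}\qquad\int_0^\infty\frac{dr}{V_{\rm JL}(r)}=\frac1{4\sigma^2}\quad\text{for every }d'.$$
The same expression bounds the variance for a random sign matrix, whose sensitivity is exactly one. Suppose that $V=V_{\rm JL}/c$, with $c\ge1$, is attainable at the same $\kappa$ for all $d$. Then $\bar V\le V+3r\le(1+3c/(16\sigma^2))V$. Letting $d\to\infty$ in Theorem 6 gives $c\le2+O(\sigma^{-2})$ for large $\sigma$.

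Tuning $d'$ gives variance about $16\sigma^2r$ at one chosen scale. No curator achieves this order at all scales together. Indeed, if $V(r)=K(r+K)$ with $K\ge1$, then integrating up to $d/4$ gives
$$K\ge\frac1{2\kappa}\ln\Big(1+\frac d{4K}\Big).$$

This bound uses the privacy of both users in a pair. If $y$ is public, one can release a randomized response $\hat x$ together with a noisy value of $\operatorname{dist}(\hat x,x)$. Subtracting the latter from $\operatorname{dist}(\hat x,y)$ and rescaling estimates $r$ with variance $O_\epsilon(r+1)$ at every scale. An argument that protects one user and treats the others as public therefore cannot prove Theorem 6.

### 5.2 Limitations

Our reductions are information-theoretic. They compute posteriors, and the resulting schemes need not be efficient even when the curator is.

We preserve the guarantees that a curator gives for a tuple regardless of the other records. A curator may do better on favorable datasets. Nothing here limits a curator who answers for only a few groups, or who releases a statistic of the whole population.

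Theorems 4 and 5 concern the average tuple, and so give no guarantee for a rare set of tuples such as nearest neighbors. Theorem 6 is stated for unbiased estimators and unboundedly many users.

## 6 Related Work

Stausholm [15] improved the sketches of [1] using sparse transforms and Laplace noise. Blocki et al. [16] showed that a secret projection can itself provide privacy, and Cohen-Addad et al. [17] gave a central mechanism for pairwise similarities. These works design particular mechanisms, under varying notions of neighbors. McGregor et al. [5] proved an error bound of $\tilde\Omega(\sqrt d)$ for Hamming distance in two-party protocols. Ghazi et al. [18] study locally private averages over all pairs, where the output is one aggregate.

The results closest to ours in form are other collapses to the local model. Amin, Joseph and Mao [19] showed that pure pan-privacy against multiple intrusions is equivalent to sequentially interactive local privacy. Balcer and Cheu [20] showed that purely private single-message shuffle protocols can be simulated locally. Kairouz, Oh and Viswanath [6] proved that randomized response is optimal among interactive protocols whose parties hold one bit each. Each of these restricts how the computation is carried out. We allow any computation, and locality follows from the form of the output. Reconstruction attacks [3, 4] also derive limits on curators from the abundance of queries. Corollary 1 can be read as an asymptotically exact counterpart for arbitrary queries on small cohorts.

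Our proofs use several known ideas. Conditioning to remove correlations comes from [9, 10]. The anchors of §4.1 are inspired by the Aldous-Hoover representation of exchangeable arrays [21] and by entropy proofs of regularity lemmas [22]. Brandão, Piani and Horodecki [23] proved a theorem of similar spirit, that a quantum channel serving many observers looks classical to most of them. Pointing into public randomness has been used to compress a given local randomizer [24]. The Appendix adapts the semigroup calculation of Bakry and Émery [25]. Fisher information was applied to distributed correlation estimation by Hadar et al. [26].

## 7 Conclusion and Future Work

The format proposed in [1], a public parameter followed by one private sketch per user, is sufficient for every task that asks about all small groups in a large population. The curator's advantage disappears, in the worst case over tasks, when the number of users passes the number of possible records, up to a logarithmic factor. Well before that point, its role for the average group reduces to choosing the sketching map.

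We do not know whether the logarithm in Theorem 2 or the doubling of $\epsilon$ in §4 is necessary. It would also be useful to know when an efficient curator yields efficient sketches.

## A Appendix

*Proof of Theorem 6.* We replace the curators by sketches, and then show that all distance scales draw on one budget of information.

**Step 1: Reduction to sketches.** Fix $d$ and let $n\to\infty$. Clip the curator's answers to $[-B,B]$, where $B=n^{1/8}>d$. This does not increase the mean squared error, and it introduces bias at most $V(r)/(B-d)$.

Apply Algorithms 1 and 2 with $\lambda=2$ and default answer $0$. By Theorem 2 the gap is $O(n^{-1/2})=o(B^{-2})$. So on every pair at distance $r$, the scheme's estimate $\hat r$ has bias $o(1)$ and mean squared error at most $V(r)+o(1)$.

For $y\sim y'$, the description of $A_y$ following (2), together with convexity, gives $\chi^2(A_y\|A_{y'})\le\kappa$. Multiplying both measures by $\alpha\le1$ cannot increase the sum $\sum(A_y-A_{y'})^2/A_{y'}$. By (1), the symbol $\bot$ adds at most $4\,\mathrm E\,\tau$. Lemma 2 now gives
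$$\mathrm E_P\,\chi^2\big(W_P(\cdot\mid y)\,\|\,W_P(\cdot\mid y')\big)\le\kappa+12\beta=\kappa+o(1).\tag{5}$$

**Step 2: The budget.** Let $w$ be uniform in $\{0,1\}^d$. Obtain $x$ and $y$ from $w$ independently, by flipping each bit at rate one for time $t>0$. Their distance has law $\operatorname{Bin}(d,r(t)/d)$, where $r(t)=\frac d2(1-e^{-4t})$.

Fix $P$, and let $f_s(w)=\mathrm E[W_P(s\mid x)\mid w]$. After discarding sketches that never occur, every $f_s$ is positive. A superscript $i$ denotes evaluation at $w$ with bit $i$ flipped, so that $\frac{d}{dt}f_s=\sum_j(f_s^j-f_s)$. Define
$$\mathcal I_{ij}=\sum_s\frac{(f^i_s-f_s)(f^j_s-f_s)}{f_s}=\sum_s\frac{f_s^if_s^j}{f_s}-1,\qquad\Psi(t)=\mathrm E_w\sum_i\mathcal I_{ii}\ge0.$$
Fix $s$ and $i$, drop the subscript $s$, and put $\rho=f^i/f$. Then
$$\frac d{dt}\,\mathrm E_w\frac{(f^i)^2}f=\sum_j\mathrm E_w\Big[2\rho f^{ij}-\rho^2f^j-\frac{(f^i)^2}f\Big]=-\sum_j\mathrm E_w\frac{(f^{ij}-\rho f^j)^2}{f^j}.$$
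The second equality uses $\mathrm E_w[(f^i)^2/f]=\mathrm E_w[(f^{ij})^2/f^j]$. Since $\sum_sf_s^j=1$, the Cauchy-Schwarz inequality gives
$$\sum_s\frac{(f_s^{ij}-f_s^if_s^j/f_s)^2}{f_s^j}\ge\Big(1-\sum_s\frac{f_s^if_s^j}{f_s}\Big)^2=\mathcal I_{ij}^2.$$
Thus $-\Psi'(t)\ge\mathrm E_w\sum_{i,j}\mathcal I_{ij}^2$. By convexity of $\chi^2$, for every $t$ we also have
$$\Psi(t)\le\mathrm E_w\sum_i\chi^2\big(W_P(\cdot\mid w^i)\,\|\,W_P(\cdot\mid w)\big).$$
Integrate in $t$, average over $P$ and use (5). With $\Gamma_n(t)=\mathrm E_{P,w}\sum_{i,j}\mathcal I_{ij}^2$, we obtain
$$\int_0^\infty\Gamma_n(t)\,dt\le(\kappa+o(1))\,d.\tag{6}$$

**Step 3: The cost of one scale.** Given $P$, the sketches of $x$ and $y$ equal $(s,s')$ with probability $\mathrm E_w[f_sf_{s'}]$. Summation by parts on the cube gives
$$\frac d{dt}\,\mathrm E_w[f_sf_{s'}]=-\mathrm E_w\sum_i(f_s^i-f_s)(f_{s'}^i-f_{s'}).$$
These derivatives sum to zero over $(s,s')$. Hence $e_n(t)=\mathrm E\,\hat r$ satisfies
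$$e_n'(t)=-\mathrm E_{P,w}\sum_{s,s'}\big(\hat r(P,s,s')-r(t)\big)\sum_i(f_s^i-f_s)(f_{s'}^i-f_{s'}).$$
The Cauchy-Schwarz inequality with weights $f_sf_{s'}$ yields
$$e_n'(t)^2\le\mathrm E(\hat r-r(t))^2\cdot\Gamma_n(t).$$

Now let $n\to\infty$ with $t$ fixed. The function $e_n(t)$ is a finite sum, over pairs $(x,y)$, of their probability at time $t$ times the scheme's mean answer on them. These means converge to the true distances, so $e_n'(t)\to r'(t)$. By Step 1, and because the binomial distance has variance at most $r(t)$, we have $\limsup_n\mathrm E(\hat r-r(t))^2\le\bar V(r(t))$.

It follows that $\liminf_n\Gamma_n(t)\ge r'(t)^2/\bar V(r(t))$. Fatou's lemma and (6) give
$$\int_0^\infty\frac{r'(t)^2}{\bar V(r(t))}\,dt\le\kappa d.$$
Substituting $r=r(t)$, for which $r'(t)=2d(1-2r/d)$, completes the proof. □
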